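\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rpos}{\R_{\ge 0}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Bball}{\overline{\mathbb B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\bar{x}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\trho}{\tilde{\rho}}
\allowdisplaybreaks

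\begin{document}
\title{A Short Proof of Practical Stability under Bounded Model Error via
Finite-Step Control Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time nonlinear systems controlled in blocks of $M$ inputs
that are computed from an inexact model. Along each predicted block, a
Lipschitz Lyapunov function must contract, the intermediate states must obey
prescribed bounds, and the prediction-error balls must stay in a given
domain. Suppose that the true dynamics is Lipschitz, that such a block exists
at every state of a sublevel set, and that the accumulated model error is
below the contraction margin at the top level. A recent theorem of Noroozi
states that trajectories from this set then respect the state constraints and
that the origin is practically asymptotically stable. We give a short
self-contained proof with the same constants. One induction over sublevel sets
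yields feasibility, invariance and decay together, without case distinctions.
One telescoping sum yields the $\KL$ bound in closed form, without a comparison
lemma or interpolation. The proof also covers model updates that retain the
hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
We give a short proof of the robustness theorem behind the
stability-by-construction approach to approximate dynamic programming
in~\cite{Noroozi.2026}. That approach imposes the decay of a finite-step
control Lyapunov function (fs-CLF) $V$~\cite{Noroozi.2020} as a constraint on
each block of $M$ inputs, so that stability does not depend on how well the
cost is minimized. Its main result, \cite[Thm.~6]{Noroozi.2026}, concerns
blocks computed from an approximate model. Under Lipschitz, feasibility and
small-error conditions on a sublevel set $\{V\le c\}$, it guarantees
constraint satisfaction and practical asymptotic stability for the true system.

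The difficulty is that a model error turns the contraction
$V^+\le\rho(V)$ into $V^+\le\rho(V)+\Delta_0$. The value of $V$ along the
trajectory then decays above a threshold $a$, but it may grow below $a$.
Moreover, the perturbed inequality is available only while $V\le c$.
An argument that follows this value has to treat the two regimes separately
and to secure $V\le c$. We follow instead a sequence of \emph{levels} that
bound $V$. The levels lie in $[a,c]$ by construction, so only the decay regime
ever occurs and $V\le c$ comes for free.

The classical argument goes back to Jiang and
Wang~\cite[Lemma~3.5]{Jiang.2001}. Its finite-step version, due to Geiselhart
and Wirth~\cite[Thm.~4.1]{Geiselhart.2016}, assumes $\id-\rho\in\Kinf$. It
proves that the threshold set is invariant, splits the trajectory according to
membership in this set, and applies a comparison lemma outside it.
Sontag~\cite[Thm.~3]{Sontag.2022} also argues by cases at the threshold. In
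contrast, we do not split the trajectory, and $\id-\rho$ need not be monotone.
Wang et al.~\cite[Thm.~1]{Wang.2026} prove practical stability of approximate
model predictive control for linear $\rho$, where a geometric series suffices.
Here $\rho$ may be nonlinear.

The closest proof is that of~\cite{Noroozi.2026}, which adapts the threshold
construction of~\cite{Geiselhart.2016,Noroozi.2018}. It first establishes
invariance. It then derives a max-form recursion, in the sense
of~\cite[Def.~5]{Noroozi.2018}, by a two-case analysis, and iterates it in a
second induction over the blocks. Finally, it shows that the iterates converge
and interpolates them to a $\KL$ function. We replace the first part by one
chain of inequalities, \eqref{eq:chain} below, and the last part by one finite
sum, \eqref{eq:telescope}.

The tools themselves are known. The Lipschitz bound on the prediction error is
standard in robust model predictive control~\cite{Limon.2002}, and we use it
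as~\cite{Noroozi.2026} does. Bounding a monotone recursion by a supersolution
is the comparison principle for difference
inequalities~\cite{Lakshmikantham.2002}. Bounding the last term of a
decreasing sequence by the mean of a telescoping sum is the usual route to
$O(1/k)$ rates in optimization, e.g.~\cite{Beck.2009}; see~\cite{Nesic.2009}
for summability criteria in stability theory. Class $\Kinf$ minorants belong
to the standard calculus of comparison functions~\cite{Kellett.2014}. Our
contribution is to arrange these tools so that the steps listed above become
unnecessary. The proof invokes none of the cited results.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $\norm{\cdot}$ for the Euclidean norm, and
$\Bball(y,R)$ for the closed ball with center $y$ and radius $R\ge0$. The class
$\Kc$ consists of the continuous, strictly increasing maps $\Rpos\to\Rpos$
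that vanish at zero, and $\Kinf$ of its unbounded members. The class $\Kinf$
is closed under composition and inversion. The class $\KL$ consists of the
continuous maps $\beta:\Rpos\times\Rpos\to\Rpos$ that are of class $\Kc$ in
the first argument and decrease weakly to zero in the second. The notation
$\rho<\id$ means $\rho(s)<s$ for $s>0$. The $i$th iterate of $\rho$ is
$\rho^i$, with $\rho^0=\id$. Empty sums are zero.

\subsection{System description and finite-step CLFs}
Let $g:\R^n\times\R^m\to\R^n$ and consider
\begin{equation}\label{eq:sys}
x(k+1)=g\big(x(k),u(k)\big),\qquad k\in\N,
\end{equation}
with state constraint set $\Xset\subseteq\R^n$ and input set
$\Uset\subseteq\R^m$. Fix an integer $M\ge1$. At time $iM$ the controller
reads $\bx(i):=x(iM)$ and selects a block $\bu_i\in\Uset^M$, whose entries are
the next $M$ inputs.

An fs-CLF~\cite{Noroozi.2020} is a function $V:\Xset\to\Rpos$, bounded above
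and below by $\Kinf$ functions of the norm, such that from each state some
block contracts $V$ at a rate $\rho<\id$, respects the constraints, and keeps
the $j$th intermediate state within a $\Kc$-bound $b_j$. Its sublevel sets are
\[
\Omega_s:=\{\xi\in\Xset:V(\xi)\le s\},\qquad s\ge0.
\]
We need only the following data.

\begin{assumption}\label{ass:data}
We are given $V:\Xset\to\Rpos$, a level $c>0$, a set $\Dset$ with
$\Omega_c\subseteq\Dset\subseteq\Xset$, functions
$\alpha_1,\alpha_2,\rho\in\Kinf$ with $\rho<\id$, functions $b_0=\id$ and
$b_1,\ldots,b_{M-1}\in\Kc$, and constants $L_V,L_g\ge0$. For all
$x,y\in\Dset$ and $u\in\Uset$,
\begin{gather}
\alpha_1(\norm{x})\le V(x)\le\alpha_2(\norm{x}),\label{eq:proper}\\
|V(x)-V(y)|\le L_V\norm{x-y},\label{eq:LV}\\
\norm{g(x,u)-g(y,u)}\le L_g\norm{x-y}.\label{eq:Lg}
\end{gather}
\end{assumption}

\section{Robustness against Model Uncertainty}
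\label{sec:robust}
The controller uses a model $\hg:\R^n\times\R^m\to\R^n$ and an error bound
$d:\Dset\times\Uset\to\Rpos$. For $\xi\in\Omega_c$ and
$\bu=(u_0,\ldots,u_{M-1})\in\Uset^M$, the predictions are $\hx_0=\xi$ and
$\hx_{j+1}=\hg(\hx_j,u_j)$. The block $\bu$ is \emph{admissible} at $\xi$ if
$\hx_1,\ldots,\hx_M\in\Dset$ and
\begin{equation}\label{eq:admissible}
\begin{gathered}
\norm{\hx_j}\le b_j(\norm{\xi})\qquad(0\le j<M),\\
V(\hx_M)\le\rho(V(\xi)).
\end{gathered}
\end{equation}
For an admissible block, define the radii
\begin{equation}\label{eq:radii}
e_0:=0,\qquad e_{j+1}:=L_ge_j+d(\hx_j,u_j)\quad(0\le j<M).
\end{equation}
The \emph{safe set} $\Sset_M(\xi)$ consists of the admissible blocks with
\begin{equation}\label{eq:safe}
\Bball(\hx_j,e_j)\subseteq\Dset\qquad(0\le j\le M).
\end{equation}
For $j=0$, the conditions in~\eqref{eq:admissible} and~\eqref{eq:safe} hold
automatically.

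\begin{assumption}\label{ass:model}
For a constant $\bar d\ge0$ and all $(x,u)\in\Dset\times\Uset$,
\begin{equation}\label{eq:modelerror}
\norm{g(x,u)-\hg(x,u)}\le d(x,u)\le\bar d .
\end{equation}
Moreover, $\Sset_M(\xi)\ne\varnothing$ for every $\xi\in\Omega_c$.
\end{assumption}

Unrolling~\eqref{eq:radii} gives, for $0\le j\le M$,
\begin{equation}\label{eq:Delta}
e_j=\sum_{l=0}^{j-1}L_g^{j-1-l}d(\hx_l,u_l)
\le\bar\Delta_j:=\bar d\sum_{l=0}^{j-1}L_g^{l}.
\end{equation}
As in~\cite{Noroozi.2026}, put $\Delta_0:=L_V\bar\Delta_M$, which is not to be
confused with $\bar\Delta_0=0$.

\begin{theorem}\label{thm:practical}
Let Assumptions~\ref{ass:data} and~\ref{ass:model} hold, and suppose
\begin{equation}\label{eq:small}
\Delta_0<c-\rho(c).
\end{equation}
Define
\begin{gather*}
\vartheta:=\frac12\Big(1+\frac{\Delta_0}{c-\rho(c)}\Big),\qquad
\trho:=(1-\vartheta)\rho+\vartheta\,\id,\\
a:=\max\{s\in[0,c]:s-\rho(s)\le\Delta_0/\vartheta\},\\
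D:=\max_{0\le j<M}\{b_j(\alpha_1^{-1}(a))+\bar\Delta_j\}.
\end{gather*}
Then $\trho\in\Kinf$, $\trho<\id$, and $0\le a<c$. Furthermore, there is a
$\beta\in\KL$ with the following property. For every $x(0)=\xi\in\Omega_c$,
blocks $\bu_i\in\Sset_M(\bx(i))$ can be chosen for all $i\in\N$, and under any
such choices the solution of~\eqref{eq:sys} satisfies, for all $i,k\in\N$ and
$0\le j<M$,
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item $x(k)\in\Dset$ and $\bx(i)\in\Omega_c$;
\item $V(\bx(i))\le\max\{\trho^i(V(\xi)),a\}$;
\item $\begin{aligned}[t]
\norm{x(iM+j)}\le\max\big\{&b_j\circ\alpha_1^{-1}\circ\trho^i(V(\xi)),\\
&b_j(\alpha_1^{-1}(a))\big\}+\bar\Delta_j;
\end{aligned}$
\item $\norm{x(k)}\le\beta(\norm{\xi},k)+D$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The threshold.}
By~\eqref{eq:small}, $\frac12\le\vartheta<1$, so $\trho\in\Kinf$ and
$\trho<\id$. Since $\trho-\rho=\vartheta(\id-\rho)$, the condition defining
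$a$ reads $\trho(s)\le\rho(s)+\Delta_0$. This closed condition holds at $s=0$.
It fails at $s=c$, because $\trho(c)$ is the midpoint of $\rho(c)+\Delta_0$
and the larger number $c$. Hence $a$ exists, $0\le a<c$, and maximality and
continuity give
\begin{equation}\label{eq:above}
\rho(s)+\Delta_0\le\trho(s)\qquad(a\le s\le c).
\end{equation}

\emph{The levels.}
The numbers $s_i:=\trho^i(V(\xi))$ are nonincreasing and lie in $[0,c]$, so
$w_i:=\max\{s_i,a\}\in[a,c]$. We show by induction that
$\bx(i)\in\Omega_{w_i}$. This is clear for $i=0$. If it holds for $i$, then
$\bx(i)\in\Omega_c$, so $\Sset_M(\bx(i))$ is nonempty. Take any block
$\bu_i=(u_0,\ldots,u_{M-1})$ in this set, with predictions $\hx_j$ and radii
$e_j$, and write $x_j=x(iM+j)$. Then
\begin{equation}\label{eq:tube}
x_j\in\Bball(\hx_j,e_j)\subseteq\Dset\qquad(0\le j\le M).
\end{equation}
Indeed, the inclusion is~\eqref{eq:safe} and $x_0=\hx_0$. If $x_j$ lies in its
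ball, then~\eqref{eq:modelerror}, \eqref{eq:Lg} and~\eqref{eq:radii} give
\[
\norm{x_{j+1}-\hx_{j+1}}\le\norm{g(x_j,u_j)-g(\hx_j,u_j)}+d(\hx_j,u_j)
\le e_{j+1}.
\]
Using~\eqref{eq:LV}, then~\eqref{eq:admissible} and~\eqref{eq:Delta},
then~\eqref{eq:above} at $s=w_i$, and finally $\trho(a)\le a$, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
V(x_M)&\le V(\hx_M)+L_Ve_M\\
&\le\rho(w_i)+\Delta_0\le\trho(w_i)\le w_{i+1}.
\end{aligned}
\end{equation}
This closes the induction and, with~\eqref{eq:tube}, proves (i) and (ii).
For $j<M$, equations~\eqref{eq:tube}, \eqref{eq:admissible},
\eqref{eq:proper} and~\eqref{eq:Delta} give
\[
\norm{x_j}\le\norm{\hx_j}+e_j\le b_j(\alpha_1^{-1}(w_i))+\bar\Delta_j,
\]
which is (iii) because $b_j\circ\alpha_1^{-1}$ is increasing.

\emph{The $\KL$ bound.}
For $s\ge0$, let
\[
\mu(s):=\frac sc\,\min_{0\le p\le c}\big(\max\{s,p\}-\trho(p)\big).
\]
The minimum is nondecreasing and $1$-Lipschitz in $s$, and it is positive for
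$s>0$ since $\trho<\id$ and $\trho(0)=0$. Thus $\mu\in\Kinf$. Taking $p=s$
shows that $\mu\le\id-\trho$ on $[0,c]$. Therefore
\begin{equation}\label{eq:telescope}
(i+1)\mu(s_i)\le\sum_{l=0}^{i}(s_l-s_{l+1})\le s_0\le\alpha_2(\norm{\xi}).
\end{equation}
Put $b:=\max_{0\le j<M}b_j$, which is in $\Kinf$ since $b_0=\id$. For $k=iM+j$
with $0\le j<M$, item (iii) gives $\norm{x(k)}\le b(\alpha_1^{-1}(s_i))+D$. As
$1+k\le(i+1)M$, inequality~\eqref{eq:telescope} yields (iv) with
\begin{equation}\label{eq:beta}
\beta(r,t):=b\circ\alpha_1^{-1}\circ\mu^{-1}
\Big(\frac{M\alpha_2(r)}{1+t}\Big).
\end{equation}
This is a $\Kinf$ function of $\alpha_2(r)/(1+t)$, so $\beta\in\KL$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:practical} contains~\cite[Thm.~6]{Noroozi.2026}, with the same
$\vartheta,\trho,a,D$ and the same safe sets. The hypotheses there imply ours.
They also include compactness of $\Dset$ and $\Uset$, and continuity and
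$\Kc$-boundedness of $\hg$, which we do not use. The case $\bar d=0$ needs no
separate treatment. It gives $a=D=0$, so (iv) becomes asymptotic stability
for initial states in $\Omega_c$.
\end{remark}

\begin{remark}
Like~\cite[Thm.~6]{Noroozi.2026}, item (iv) asserts only that some
$\beta\in\KL$ exists. The formula~\eqref{eq:beta} is explicit, but it may
decay more slowly than the interpolant built in~\cite{Noroozi.2026}. No rate
information is lost, since that interpolant is derived from (iii). For linear
$\rho$, for example, (ii) gives geometric decay down to the level $a$.
\end{remark}

\section{Model Updates with Retained Certificates}
\label{sec:updates}
The levels $w_i$ depend on the model only through $\bar d$. Consequently, the
model may be replaced between blocks.

\begin{proposition}\label{prop:updates}
Let Assumption~\ref{ass:data} hold and fix $\bar d\ge0$
satisfying~\eqref{eq:small}. For each $i\in\N$, let $(\hg_i,d_i)$ satisfy
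Assumption~\ref{ass:model} with this $\bar d$, and denote its safe sets by
$\Sset_{M,i}$. Then the conclusions of Theorem~\ref{thm:practical} hold for
$\bu_i\in\Sset_{M,i}(\bx(i))$, with the same $\trho,a,D$ and with $\beta$
from~\eqref{eq:beta}.
\end{proposition}
\begin{proof}
The model enters the proof only through the predictions and radii of the
current block. In block $i$, form these from $(\hg_i,d_i)$.
\end{proof}

This covers the closed-loop assertions of~\cite[Prop.~5]{Noroozi.2026}. There,
measurements provide compact sets with
$g(z)\in\mathcal H_{t+1}(z)\subseteq\mathcal H_t(z)$ for
$z\in\Dset\times\Uset$. At increasing data indices $t_i$, the error bound is
\[
d_i(z)=\max_{y\in\mathcal H_{t_i}(z)}\norm{y-\hg_i(z)}.
\]
The initial model satisfies Assumption~\ref{ass:model}, and a refitted model
is accepted only if it does too. If the previous model is kept, we argue as
in~\cite[Prop.~4]{Noroozi.2026}. The bound $d_i\le d_{i-1}$ remains valid, the
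predictions are unchanged, and the radii~\eqref{eq:radii} do not grow. Hence
$\Sset_{M,i-1}(\xi)\subseteq\Sset_{M,i}(\xi)$. Assumption~\ref{ass:model}
therefore holds in every block, and Proposition~\ref{prop:updates} applies.

\begin{thebibliography}{99}
\bibitem{Noroozi.2026}
N.~Noroozi, ``Stability-by-construction approximate dynamic programming via
finite-step control Lyapunov functions,'' arXiv:2611.41718, Nov. 2026.

\bibitem{Noroozi.2020}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, and F.~R. Wirth, ``Control of
discrete-time nonlinear systems via finite-step control Lyapunov functions,''
\emph{Syst. Control Lett.}, vol.~138, art.~104631, 2020.

\bibitem{Jiang.2001}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time
nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp. 857--869, 2001.

\bibitem{Geiselhart.2016}
R.~Geiselhart and F.~R. Wirth, ``Relaxed ISS small-gain theorems for
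discrete-time systems,'' \emph{SIAM J. Control Optim.}, vol.~54, no.~2,
pp. 423--449, 2016.

\bibitem{Sontag.2022}
E.~D. Sontag, ``Remarks on input to state stability of perturbed gradient
flows, motivated by model-free feedback control learning,''
arXiv:2108.02632, 2021.

\bibitem{Wang.2026}
A.~A. Wang, K.~Margellos, and M.~Cannon, ``Stability certification for
approximate nonlinear model predictive control,'' arXiv:2611.18401, Nov. 2026.

\bibitem{Noroozi.2018}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, B.~S. R\"uffer, and F.~R. Wirth,
``Nonconservative discrete-time ISS small-gain conditions for closed sets,''
\emph{IEEE Trans. Autom. Control}, vol.~63, no.~5, pp. 1231--1242, 2018.

\bibitem{Limon.2002}
D.~Lim\'on Marruedo, T.~\'Alamo, and E.~F. Camacho, ``Input-to-state stable
MPC for constrained discrete-time nonlinear systems with bounded additive
uncertainties,'' in \emph{Proc. 41st IEEE Conf. Decision Control}, 2002,
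pp. 4619--4624.

\bibitem{Lakshmikantham.2002}
V.~Lakshmikantham and D.~Trigiante, \emph{Theory of Difference Equations:
Numerical Methods and Applications}, 2nd~ed. New York: Marcel Dekker, 2002.

\bibitem{Beck.2009}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm
for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1,
pp. 183--202, 2009.

\bibitem{Nesic.2009}
D.~Ne\v{s}i\'c, A.~Lor\'ia, E.~Panteley, and A.~R. Teel, ``On stability of
sets for sampled-data nonlinear inclusions via their approximate discrete-time
models and summability criteria,'' \emph{SIAM J. Control Optim.}, vol.~48,
no.~3, pp. 1888--1913, 2009.

\bibitem{Kellett.2014}
C.~M. Kellett, ``A compendium of comparison function results,'' \emph{Math.
Control Signals Syst.}, vol.~26, no.~3, pp. 339--374, 2014.
\end{thebibliography}

\end{document}
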